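\documentclass[11pt,oneside]{article}

\usepackage[margin=1in]{geometry}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\eSW}{\overline{\mathrm{SW}}}
\newcommand{\eU}{\overline{U}}
\newcommand{\epi}{\overline{\pi}}
\newcommand{\cpi}{\widehat{\pi}}
\newcommand{\Pieps}{\Pi_{\epsilon}^{\mathrm{eq}}}
\newcommand{\ePieps}{\overline{\Pi}_{\epsilon}^{\mathrm{eq}}}
\newcommand{\explore}{\mathcal{E}}
\newcommand{\tz}{\tilde{\zeta}}
\newcommand{\orho}{\overline{\rho}}
\newcommand{\oC}{\overline{C}}

\begin{document}

\title{A Short Proof of the Regret Bounds for Optimal Equilibrium Learning via Single-bit Feedback}
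\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kiremitci, Donmez and Sayin introduced explore-and-commit and online dynamics that select a welfare-optimal equilibrium of a stochastic game using one-bit messages. They bounded the regret by a logarithmic term plus an offset caused by exploration. We give a short proof of both guarantees under their assumptions. It follows one integer, the lead of the best strategy profile over all other profiles combined, and shows by one expectation that an exponential of this lead contracts. Markov's inequality is the only tail bound used. The argument also reduces the required exploration from $\tz^{-2}\log T$ to $\tz^{-1}\log T$ phases, where $\tz$ is their separation constant. Our offset is the smallest possible. We recover the originally stated offset whenever it is valid, and show by an example that its constant needs a correction in general.
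\end{abstract}

\section{Introduction}\label{sec:introduction}

The equilibria of a stochastic game can differ widely in welfare. Steering agents to the best one is hard when no agent sees the actions or rewards of the others. Kiremitci, Donmez and Sayin \cite{KDS26} address this problem with \emph{Decentralized Optimal Equilibrium Learning} (DOEL). Agents try random strategies and announce, with one random bit each, whether they are content. Each agent then adopts the strategy that it held most often when everyone was content. The main results of \cite{KDS26}, Theorems~1 and~2, bound the expected regret of two versions of this scheme by $O(\log T)+\oC\varepsilon T$, where $\varepsilon$ measures the perturbation used to estimate values.

The original proof estimates the whole joint distribution of strategies and feedback. It introduces an ideal process with exact values, couples it maximally to the actual process, and bounds a total variation distance. It then applies Hoeffding's inequality twice, takes a union bound over all strategy--feedback pairs, and passes to the local counters through a separation lemma. The online version also needs the generating function of the random number of exploration phases.

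This paper replaces those steps with one computation. Regard each phase in which all agents are content as a vote for the profile that was tried. Let $D$ be the number of votes for the best profile minus the number of all other votes. If $D>0$, every agent chooses correctly. If there are $M$ competing equilibria, we show that each exploration phase shrinks the expectation of
\[
(1-1/M)^{D}
\]
by the factor $1-2\tz$, where $\tz$ is the separation constant of \cite{KDS26}. The computation is conditional on the past, so it covers both versions at once and needs no independence between phases.

The result is also stronger. After $\kappa$ exploration phases the agents err with probability at most $e^{-2\tz\kappa}$. The bound in \cite{KDS26} is $8|\Pi|e^{-2\tz^2\kappa}$, where $|\Pi|$ is the number of strategy profiles. Since $\tz<1/|\Pi|$, the required exploration drops by a factor of more than $|\Pi|$.

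One detail of the original statements cannot be reproved, because it is false. The printed value of $\oC$ can be too small when the perturbation destroys the optimal equilibrium. We therefore prove the theorems with the least possible coefficient of $T$. This gives the printed offset in every game where that offset is valid, and a corrected $\oC$ in all games.

\subsection{Related Works}

Content and discontent states drive the payoff-based dynamics of Marden, Young and Pao \cite{MYP14} and of Pradelski and Young \cite{PY12}. Menon and Baras \cite{MB13} let agents communicate such states as bits. These works give asymptotic guarantees.

Closest to this paper are \cite{KDS26} and its precursor \cite{KDS25}, which treats normal-form games with exactly observed payoffs. The model, the algorithms, the assumptions and the regret decomposition below are those of \cite{KDS26}. The observation that a profile outvoting all others combined wins every local count comes from \cite[Proposition~1]{KDS25}. Kiremitci and Sayin \cite{KS26} later extended the explore-and-commit scheme to dynamic networks, for normal-form games with exact value estimates. All three analyses apply Hoeffding's inequality profile by profile, take a union bound, and obtain an exponent quadratic in the separation constant. We know of no other proof of the theorems of \cite{KDS26}.

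Our tools are classical. Raising a constant to the power of a random walk is de Moivre's device for the gambler's ruin \cite[Section~12.1]{GS01}, and combining it with Markov's inequality is Chernoff's method \cite{Chernoff52}. Bounding a vote margin is standard in the study of majority rules; see, e.g., \cite{BK14}. Exploration at a rate proportional to $1/k$ was analyzed for bandits in \cite{ACF02}, and the perturbation estimate in our appendix is a form of the simulation lemma \cite{KS02}. Our contribution is to apply the exponential method directly to the margin, with a base that absorbs both the separation condition and the estimation errors.

Sections \ref{sec:problem} and \ref{sec:DOEL} recall the model and the dynamics. Section \ref{sec:results} states the theorems and Section \ref{sec:proofs} proves them. Section \ref{sec:example} gives the example concerning $\oC$, and Section \ref{sec:conclusion} concludes. Appendix \ref{app:offset} bounds the offset.

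\section{Problem Formulation}\label{sec:problem}

A stochastic game has $n$ agents, a finite state set $S$, finite action sets $A^i$, rewards $r^i(s,a)$, a transition kernel, an initial state $s_0$ and a discount factor $\gamma\in[0,1)$. Let $\Pi^i$ be the set of pure strategies $\pi^i:S\to A^i$, and let $\Pi:=\prod_i\Pi^i$. For a stationary profile $\pi$, pure or randomized, the utilities and the \emph{social welfare} are
\[
U^i(\pi):=\E\Big[\sum_{t\geq0}\gamma^t r^i(s_t,a_t)\Big],
\qquad
\SW(\pi):=\sum_{i=1}^n w^i g^i(U^i(\pi)),
\]
where $w^i>0$ and each $g^i$ is increasing.

\begin{definition}[Optimal Equilibrium]
Given tolerances $\epsilon^i\geq0$, let $\Pieps$ be the set of $\pi\in\Pi$ with $U^i(\pi)\geq U^i(\tilde\pi^i,\pi^{-i})-\epsilon^i$ for all $i$ and all $\tilde\pi^i\in\Pi^i$. A maximizer of $\SW$ over $\Pieps$ is an \emph{optimal equilibrium}, and $\SW^*$ denotes its welfare.
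\end{definition}

We take $\Pieps$ to be non-empty, so that $\SW^*$ is defined. If $\pi_{(t)}$ is the profile executed at stage $t$, the \emph{regret} over $T\geq1$ stages is
\[
R_T:=\sum_{t=0}^{T-1}\big(\SW^*-\SW(\pi_{(t)})\big).
\]

\section{Decentralized Optimal Equilibrium Learning}\label{sec:DOEL}

The dynamics of \cite{KDS26} run in phases $k=1,2,\ldots$ of $K$ stages each. In a given phase, either all agents explore or all exploit.

\subsection{Single-bit Feedback Mechanism}

In an exploration phase $k$, each agent $i$ independently draws $\pi_k^i$ uniformly from $\Pi^i$. It executes the perturbed strategy $\explore^i(\pi_k^i)$, which at each stage takes a uniformly random action with probability $\varepsilon^i$ and follows $\pi_k^i$ otherwise. From its observations it forms an estimate $v_k^i$ of the value of $\pi_k^i$ at $s_0$ and an estimate $v_{*,k}^i$ of the best-response value. Using a fresh private coin, it broadcasts $m_k^i=1$ with probability
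\begin{equation}\label{eq:signal}
\mathbb{I}_{\{v_k^i\geq v_{*,k}^i-\epsilon^i\}}\cdot\min\big\{1,\ \xi^{\,w^i(C^i-g^i(v_k^i))}\big\},
\end{equation}
and $m_k^i=0$ otherwise. Here $\xi\in(0,1)$ and $C^i\in\mathbb{R}$ are parameters, and the cap at $1$ is implicit in \cite{KDS26}. The phase is \emph{endorsed} if $m_k:=\prod_i m_k^i=1$.

Let $\cpi_k^i$ be a strategy that agent $i$ drew most often in the endorsed phases before phase $k$. Ties are broken arbitrarily.

\subsection{Explore-and-Commit and Online DOEL}

In \emph{E\&C-DOEL}, the agents explore in phases $1,\ldots,\kappa$ and play $\cpi_{\kappa+1}$ from then on. In \emph{Online-DOEL}, each agent $i$ independently requests exploration in phase $k$ with probability $\rho_k^i$. The agents explore if anyone requests it, and play $\cpi_k$ otherwise.

In both schemes, phase $k$ explores with a fixed probability $\orho_k$, independently of the past. This probability is $\mathbb{I}_{\{k\leq\kappa\}}$ in the first scheme and $1-\prod_i(1-\rho_k^i)$ in the second.

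\section{Main Results}\label{sec:results}

An exploring agent faces perturbed opponents, so the values it estimates are the \emph{effective} ones,
\[
\eU^i(\pi):=U^i\big(\pi^i,(\explore^j(\pi^j))_{j\neq i}\big),
\qquad
\eU_*^i(\pi):=\max_{\tilde\pi^i\in\Pi^i}\eU^i(\tilde\pi^i,\pi^{-i}).
\]
Define the effective welfare, the equilibrium slack and the set of effective equilibria by
\[
\eSW(\pi):=\sum_i w^ig^i(\eU^i(\pi)),\qquad
\sigma(\pi):=\min_i\big\{\eU^i(\pi)-\eU^i_*(\pi)+\epsilon^i\big\},
\]
and $\ePieps:=\{\pi\in\Pi:\sigma(\pi)\geq0\}$. Write $M:=|\ePieps|$ and $C:=\sum_iw^iC^i$. The following are Assumptions~1--3 of \cite{KDS26}.

\begin{assumption}\label{assm:SW}
Each $g^i$ is $L_g$-Lipschitz, and $g^i(\eU^i(\pi))\leq C^i$ for all $\pi\in\Pi$.
\end{assumption}

\begin{assumption}\label{assm:optimal}
There are $\delta,\eta_o>0$ such that:
\begin{itemize}
\item[(i)] $\eSW$ has a unique maximizer $\epi_*$ over $\ePieps$;
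\item[(ii)] $\xi<(M+\delta)^{-1/\Xi_o}$, where $\Xi_o:=\eSW(\epi_*)-\eSW_2$ and $\eSW_2$ is the maximum of $\eSW$ over $\ePieps\setminus\{\epi_*\}$;
\item[(iii)] every $\pi\in\Pi$ has $\sigma(\pi)\geq\eta_o$ or $\sigma(\pi)<-\eta_o$.
\end{itemize}
\end{assumption}

Part (ii) refers to a second-best equilibrium, so $M\geq2$. Remark \ref{rem:single} covers $M=1$.

\begin{assumption}[Per-phase Accuracy]\label{assm:accuracy}
In each exploration phase $k$, given the earlier phases, with probability at least $1-\rho$ we have
\begin{equation}\label{eq:accuracy}
|v_k^i-\eU^i(\pi_k)|\leq\eta
\quad\mbox{and}\quad
|v_{*,k}^i-\eU_*^i(\pi_k)|\leq\eta
\qquad\mbox{for all }i.
\end{equation}
The constants $\eta,\rho>0$ satisfy $2\eta<\eta_o$ and
\[
L\eta+\rho<\zeta:=\frac{\delta\,\xi^{C-\eSW_2}}{M|\Pi|},
\qquad\mbox{where } L:=\tfrac12|\log\xi|\,L_g\sum_iw^i .
\]
\end{assumption}

We have written this assumption as it is used in \cite[Appendices B and C]{KDS26}. There the accuracy event covers all agents, and the maximum defining $\zeta$ runs over effective equilibria. The phases are also treated there as independent, while we need only the conditional bound.

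Set $\tz:=\frac12(\zeta-L\eta-\rho)>0$ and
\[
\Xi:=\SW^*-\min_\pi\SW(\pi),
\qquad
\Xi_\varepsilon:=\max\{0,\ \SW^*-\SW(\epi_*)\}.
\]
The minimum runs over the finitely many profiles, pure or perturbed, that the agents can execute. Finally, let $\varepsilon:=\max_i\sum_{j\neq i}\varepsilon^j$ and $H:=2\max_{i,s,a}|r^i(s,a)|/(1-\gamma)^2$,\footnote{The relation between $\varepsilon$ and the $\varepsilon^i$ is not spelled out in \cite{KDS26}. To read $\varepsilon$ as a common per-agent rate, multiply $H$ by $n-1$. The bounds in terms of $\Xi_\varepsilon$ do not depend on this convention.} and put
\begin{equation}\label{eq:oC}
\oC:=\begin{cases}
\oC_0:=2HL_g\sum_iw^i & \mbox{if some optimal equilibrium lies in }\ePieps,\\
2H\Xi/\eta_o & \mbox{otherwise.}
\end{cases}
\end{equation}

\begin{theorem}\label{thm:main}
Let the agents follow E\&C-DOEL under Assumptions \ref{assm:SW}--\ref{assm:accuracy}. If $\kappa\geq(\log T)/(2\tz)$, then
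\[
\E[R_T]\leq\Xi\,(1+K\kappa)+\Xi_\varepsilon T,
\qquad\mbox{and}\qquad \Xi_\varepsilon\leq\oC\varepsilon .
\]
\end{theorem}

\begin{theorem}\label{thm:online}
Let the agents follow Online-DOEL under Assumptions \ref{assm:SW}--\ref{assm:accuracy}. If $\rho_k^i=\min\{1,c/(nk)\}$ with $c\geq n/\tz$, then, with $\log^+x:=\max\{0,\log x\}$,
\[
\E[R_T]\leq K\Xi\Big(\frac{3c}{n}+c\log^+\frac{nT}{cK}\Big)+\Xi_\varepsilon T,
\qquad\mbox{and}\qquad \Xi_\varepsilon\leq\oC\varepsilon .
\]
\end{theorem}

The next two remarks derive Theorems~1 and~2 of \cite{KDS26} from these statements.

\begin{remark}[Logarithmic Terms]
We have $\tz<1/8$ by \eqref{eq:gap} below. The exploration length in \cite{KDS26} is $\kappa=\log(8|\Pi|T)/(2\tz^2)$, which meets our condition even after rounding down. For this value,
\[
\Xi(1+K\kappa)=\Xi\Big(1+\frac{K\log(8|\Pi|)}{2\tz^2}\Big)+\frac{K\Xi}{2\tz^2}\log T,
\]
which is exactly the term $C_1+C_2\log T$ of \cite{KDS26}.

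The online condition in \cite{KDS26} is $c>n/(1-e^{-2\tz^2})$, which gives $c>n/(2\tz^2)>n/\tz$. For every $T$, the first term in Theorem \ref{thm:online} is at most $3K\Xi c/n+C_2'\log T$, with the original $C_2'=K\Xi c$. The original constant $C_1'$ is derived for $T/K>b:=c/n$, and its definition gives
\[
C_1'+C_2'\log T\geq K\Xi\Big(\frac{8|\Pi|}{e}\,b+c\log\frac{T}{K\lfloor b\rfloor}\Big).
\]
In that range the right side is at least our first term, because $|\Pi|\geq2$.
\end{remark}

\begin{remark}[Offset]\label{rem:offset}
The offset printed in \cite{KDS26} is $\oC_0\varepsilon T$ for all games. By \eqref{eq:oC} we obtain it whenever an optimal equilibrium survives the perturbation, which is automatic if $2H\varepsilon\leq\eta_o$ (Lemma \ref{lem:offset}). Nothing is lost in the other games either. Our proofs show that the agents execute $\epi_*$ in all but $O(\log T)$ stages in expectation, provided $\kappa=O(\log T)$ in Theorem \ref{thm:main}. The regret of a stage is bounded, so
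\begin{equation}\label{eq:limit}
\E[R_T]/T\longrightarrow\SW^*-\SW(\epi_*).
\end{equation}
Hence the printed bounds can hold for all $T$ only if $\Xi_\varepsilon\leq\oC_0\varepsilon$, and then our theorems give the printed offset. Section \ref{sec:example} shows a game with $\Xi_\varepsilon>\oC_0\varepsilon$.
\end{remark}

\section{Proofs of Theorems \ref{thm:main} and \ref{thm:online}}\label{sec:proofs}

Let $B_T$ count the stages $t<T$ at which the agents explore or exploit a profile other than $\epi_*$. Each such stage costs at most $\Xi$, and every other stage costs at most $\Xi_\varepsilon$. Thus
\begin{equation}\label{eq:bound}
\E[R_T]\leq\Xi\,\E[B_T]+\Xi_\varepsilon T .
\end{equation}
The second term involves no learning. It is handled by the following lemma, proved in Appendix~\ref{app:offset}.

\begin{lemma}\label{lem:offset}
Under Assumptions \ref{assm:SW} and \ref{assm:optimal}, $\Xi_\varepsilon\leq\oC\varepsilon$. The second case of \eqref{eq:oC} occurs only if $2H\varepsilon>\eta_o$.
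\end{lemma}

For the first term, one estimate serves both schemes.

\begin{proposition}\label{prop:probability}
Under Assumptions \ref{assm:SW}--\ref{assm:accuracy}, for every $k\geq1$,
\[
\Pr(\cpi_k\neq\epi_*)\leq\prod_{l<k}(1-2\tz\orho_l)\leq\exp\Big(-2\tz\sum_{l<k}\orho_l\Big).
\]
\end{proposition}

\begin{proof}
Let $q(\pi):=\xi^{C-\eSW(\pi)}$ for $\pi\in\ePieps$ and $q(\pi):=0$ otherwise. Put $q_1:=q(\epi_*)$ and $q_2:=\max_{\pi\neq\epi_*}q(\pi)$. Assumption \ref{assm:SW} gives $q_1\leq1$, and Assumption \ref{assm:optimal}-ii says that $q_1>(M+\delta)q_2$. Therefore
\begin{equation}\label{eq:gap}
1\geq q_1\geq Mq_2+M|\Pi|\zeta,
\qquad\mbox{where } M|\Pi|\geq4 .
\end{equation}

Among the endorsed phases $l\leq k$, let $D_k$ be the number with $\pi_l=\epi_*$ minus the number with $\pi_l\neq\epi_*$. Set
\[
Z_k:=(1-1/M)^{D_k},\qquad Z_0=1 .
\]
If $D_{k-1}>0$, then each agent $i$ drew $\epi_*^i$ in more than half of the endorsed phases before $k$, so $\cpi_k=\epi_*$. By Markov's inequality,
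\begin{equation}\label{eq:markov}
\Pr(\cpi_k\neq\epi_*)\leq\Pr(Z_{k-1}\geq1)\leq\E[Z_{k-1}].
\end{equation}

An exploitation phase leaves $Z$ unchanged. An exploration phase $k$ multiplies it by $1-\phi(\pi_k)m_k$, where $\phi(\epi_*):=1/M$ and $\phi(\pi):=-1/(M-1)$ for $\pi\neq\epi_*$. We claim that, conditionally on the earlier phases and on phase $k$ exploring,
\begin{equation}\label{eq:drift}
\E[\phi(\pi_k)m_k]\geq2\tz .
\end{equation}
This gives $\E[Z_k]\leq(1-2\tz\orho_k)\E[Z_{k-1}]$, which with \eqref{eq:markov} proves the proposition.

To verify \eqref{eq:drift}, let $Q$ be the product over $i$ of the probabilities \eqref{eq:signal}, so that $\E[\phi(\pi_k)m_k]=\E[\phi(\pi_k)Q]$. Suppose that \eqref{eq:accuracy} holds. By Assumption \ref{assm:optimal}-iii and $2\eta<\eta_o$, the indicators in \eqref{eq:signal} all equal $1$ exactly when $\pi_k\in\ePieps$. The $i$th power of $\xi$ is within a factor $\exp(|\log\xi|w^iL_g\eta)$ of its value at $v_k^i=\eU^i(\pi_k)$. That value is at most $1$, so the cap can only reduce the error. With $h:=e^{2L\eta}$, we obtain $q(\pi_k)/h\leq Q\leq h\,q(\pi_k)$, and hence
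\[
\phi(\pi_k)Q\geq
\begin{cases}
q_1/(hM) & \mbox{if }\pi_k=\epi_*,\\
-h\,q(\pi_k)/(M-1) & \mbox{otherwise.}
\end{cases}
\]
If \eqref{eq:accuracy} fails, this inequality is off by at most $1$, since its left side is at least $0$ in the first case and at least $-1$ in the second. Now $\pi_k$ is uniform on $\Pi$, and $\sum_{\pi\neq\epi_*}q(\pi)\leq(M-1)q_2$. Taking expectations,
\[
\E[\phi(\pi_k)Q]
\geq\frac{1}{|\Pi|}\Big(\frac{q_1}{hM}-hq_2\Big)-\rho
=h\,\frac{h^{-2}q_1-Mq_2}{M|\Pi|}-\rho
\geq h(\zeta-L\eta)-\rho
\geq2\tz .
\]
The second inequality uses $h^{-2}q_1\geq(1-4L\eta)q_1\geq q_1-4L\eta$ and \eqref{eq:gap}. The last uses $h\geq1$ and $\zeta>L\eta$.
\end{proof}

\begin{remark}\label{rem:single}
If $\ePieps=\{\epi_*\}$, then $\Xi_o$ and $\zeta$ are undefined. When $|\Pi|\geq2$, drop Assumption \ref{assm:optimal}-ii and set $M:=2$ and $\zeta:=q_1/(2|\Pi|)$. Then $q_2=0$ and \eqref{eq:gap} holds, so all proofs apply unchanged.
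\end{remark}

\subsection{Final Step for Theorem \ref{thm:main}}

Exploration lasts at most $K\kappa$ stages. Proposition \ref{prop:probability} with $k=\kappa+1$ gives
\[
\E[B_T]\leq K\kappa+Te^{-2\tz\kappa}\leq K\kappa+1 .
\]
The theorem follows from \eqref{eq:bound} and Lemma \ref{lem:offset}. \qed

\subsection{Final Step for Theorem \ref{thm:online}}

Let $b:=c/n\geq1/\tz>1$ and $\tau:=T/K$. Since $\rho_k^1\leq\orho_k\leq\sum_i\rho_k^i$, we have
\[
\min\{1,b/k\}\leq\orho_k\leq\min\{1,c/k\}.
\]
By the upper bound, the expected number of exploration stages is
\[
K\int_0^\tau\orho_{\lceil x\rceil}\,dx\leq K\int_0^\tau\min\{1,c/x\}\,dx\leq K\big(b+c\log^+(\tau/b)\big).
\]
By the lower bound, only phases $k>b$ can exploit, and for these
\[
\sum_{l<k}\orho_l\geq\int_1^k\min\{1,b/x\}\,dx\geq b\log(k/b).
\]
Proposition \ref{prop:probability} then gives $\Pr(\cpi_k\neq\epi_*)\leq(b/k)^{2\tz b}\leq(b/k)^2$. Summed over $k>b$, these probabilities total at most $1+\int_b^\infty(b/x)^2dx=1+b\leq2b$. Hence
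\[
\E[B_T]\leq K\big(3b+c\log^+(\tau/b)\big),
\]
and the theorem follows from \eqref{eq:bound} and Lemma \ref{lem:offset}. \qed

\section{Illustrative Example}\label{sec:example}

This example is not needed for the proofs. It shows that $\oC_0$ cannot replace $\oC$ in all games. Take two agents, one state, $\gamma=0$, $w^i=1$ and $g^i(x)=x$. Agent 1 picks a row, agent 2 picks a column, and the rewards are
\[
\begin{array}{c|cc}
 & \mathsf{L} & \mathsf{R}\\\hline
\mathsf{U} & (0,3) & (0,3)\\
\mathsf{D} & (1,0) & (2,0)
\end{array}
\]
Let $\varepsilon^1=\varepsilon^2=\varepsilon\in(0,0.01]$, and let both tolerances equal $1+\varepsilon/5$.

Agent 2 cannot affect its own reward, so only the deviations of agent 1 matter. At $(\mathsf U,\mathsf L)$ agent 1 gains $1$ by deviating. This profile is therefore an equilibrium, and $\SW^*=3$.

In the effective game, the gain is $1+\varepsilon/2$ at $(\mathsf U,\mathsf L)$ and $2-\varepsilon/2$ at $(\mathsf U,\mathsf R)$. Both exceed the tolerance. The effective equilibria are thus $(\mathsf D,\mathsf L)$ and $\epi_*=(\mathsf D,\mathsf R)$, with effective welfare $1+2\varepsilon$ and $2+\varepsilon$. Assumptions \ref{assm:SW} and \ref{assm:optimal} hold with $L_g=1$, $C^i=3$, $\delta=1$, $\xi=1/4$ and $\eta_o=\varepsilon/5$. If each agent estimates the value of each action by its sample mean, the law of large numbers gives Assumption \ref{assm:accuracy} for large $K$.

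By \eqref{eq:limit}, $\E[R_T]/T\to3-2=1$ for both schemes with the parameters of \cite{KDS26}. However, $H=6$ and $\oC_0\varepsilon=24\varepsilon\leq0.24$. The printed bounds therefore fail for large $T$. Any valid constant here is at least $1/\varepsilon=1/(5\eta_o)$, so the factor $1/\eta_o$ in \eqref{eq:oC} is necessary. The discrepancy arises in \cite[Appendix~A]{KDS26}, where the maxima of $\SW$ and $\eSW$ are compared as though they were taken over the same set.

\section{Conclusion}\label{sec:conclusion}

The DOEL guarantees do not require the empirical frequency of every profile to be accurate. It is enough that the best effective equilibrium holds a majority of the endorsements, and one exponential potential controls that event for any fixed sequence of exploration probabilities. This proves both regret theorems, with an exponent linear in the separation constant and the smallest possible offset. A natural next question is whether the same potential simplifies the networked setting of \cite{KS26}, where agents may disagree about which phases were endorsed.

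\appendix

\section{Proof of Lemma \ref{lem:offset}}\label{app:offset}

Fix $i$ and $\pi\in\Pi$. Run the game twice from $s_0$ with shared randomness, once under $\pi$ and once with the opponents of $i$ perturbed. The runs agree until some opponent first takes a random action. This has happened by stage $t$ with probability at most $(t+1)\varepsilon$. Hence
\[
|U^i(\pi)-\eU^i(\pi)|\leq2\max_{s,a}|r^i(s,a)|\sum_{t\geq0}\gamma^t(t+1)\varepsilon\leq H\varepsilon,
\]
and the Lipschitz condition gives $|\SW(\pi)-\eSW(\pi)|\leq\oC_0\varepsilon/2$.

If an optimal equilibrium $\pi_*$ lies in $\ePieps$, then
\[
\SW^*\leq\eSW(\pi_*)+\oC_0\varepsilon/2\leq\eSW(\epi_*)+\oC_0\varepsilon/2\leq\SW(\epi_*)+\oC_0\varepsilon .
\]
Otherwise, take any optimal equilibrium $\pi_*$. Since $\pi_*\in\Pieps$, the first estimate gives $\sigma(\pi_*)\geq-2H\varepsilon$. Since $\pi_*\notin\ePieps$, Assumption \ref{assm:optimal}-iii gives $\sigma(\pi_*)<-\eta_o$. Thus $2H\varepsilon>\eta_o$, and the trivial bound $\Xi_\varepsilon\leq\Xi$ yields $\Xi_\varepsilon\leq(2H\Xi/\eta_o)\,\varepsilon$. \qed

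\end{document}
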